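# Multiscale Neural Networks for Green's Functions in High Dimensions: A Sharp Threshold for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network (NN) that represents a Green's function solves an elliptic equation for all source terms at once. We study when such NNs avoid the curse of dimensionality. Consider the Dirichlet problem for $-\nabla\cdot(A\nabla)$ in dimension $d$, with coefficients and domain described by NNs of size $S\ge d$. We construct multiscale NNs of size $(S/\delta)^{C(1+\kappa)}$ that approximate the Green's function to accuracy $\delta$ in $L^1$, uniformly in the pole. Here $C$ is independent of $d$, and $\kappa$ measures the trace-free part and the divergence of $A$. For the Laplacian, and for scalar coefficients with bounded gradient, the size is polynomial. If one-way functions exist, neither contribution to $\kappa$ can be omitted, and the threshold for the anisotropy is $d^{-1/2}$. For every $\alpha<1/2$ there are diagonal coefficients within $d^{-\alpha}$ of the identity for which, at one pole, no NN of polynomial size does appreciably better than the zero function.

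**Key words.** Green's function, multiscale neural networks, curse of dimensionality, importance sampling, pseudorandom generators

**AMS subject classifications.** 65N80, 68T07, 65C05, 68Q17

## 1. Introduction

NN methods for partial differential equations (PDEs) may learn a single solution [20] or a whole solution operator [19]. For a linear equation, the second task amounts to learning one function of two points, the Green's function [23]. We consider

$$-\nabla\cdot(A(x)\nabla u)=f\quad\text{in }\Omega\subset(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$

whose solution is $u(x)=\int_\Omega G(x,y)f(y)\,dy$. Replacing $G$ by an NN $\phi$ gives an approximate solution $u_\phi$. We measure the error by

$$\|G-\phi\|_*:=\sup_{x\in\Omega}\int_\Omega|G(x,y)-\phi(x,y)|\,dy=\sup_{\|f\|_\infty\le1}\|u-u_\phi\|_\infty .\tag{1.2}$$

A main reason for using NNs is that their size may grow only polynomially with $d$. For single solutions this has been proved by Monte Carlo arguments for Kolmogorov equations [14] and for the Poisson equation [4, 13]. Barron space estimates are given in [9]. These results do not extend directly to $G$. They estimate the expectation of a bounded function of a diffusion, while $G$ is a density. Estimating a density by the same sampling takes exponentially many paths. The literature on compressing and learning Green's functions, including [2, 5] and the recent papers [7, 8], treats $d$ as fixed.

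The closest work is that of Hao, Li, Xi, Xu and Yang [16]. They introduced multiscale Barron spaces in order to approximate Green's functions without the curse of dimensionality. Assuming that a regularized source and a residual lie in these spaces, they obtain solutions with $H^1$ error $O(\varepsilon)$ from shallow two-scale NNs with $O(\varepsilon^{2(\alpha-3)}+\varepsilon^{-2})$ parameters. For their recommended value $\alpha=2-d$, however, this number is $\varepsilon^{-2d-2}$. They leave a constructive proof as an open problem. To our knowledge, no bound polynomial in $d$ and the inverse accuracy has been available for Green's functions on general domains or with general variable coefficients.

We show that for deep NNs the role of the dimension is taken by

$$\kappa=\sup_x\Big(\|A(x)-a(x)I\|_F^2+|\nabla\cdot A(x)|^2\Big),\qquad a=\frac{\operatorname{tr}A}{d}.\tag{1.3}$$

The two terms correspond to the conditions on the covariance and the mean in the Feldman–Hájek theorem on equivalent Gaussian measures. Our NNs realize functions of the multiscale form

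$$\sum_{N}\tau\,\gamma_{\sigma+N\tau}(x-y)\,\psi_N(x,y),\tag{1.4}$$

where $\gamma_s$ is the Gaussian density with covariance $sI$. The Gaussians carry the singularity. Each bounded factor $\psi_N$ averages over finitely many paths guided from $x$ to $y$.

Guided paths are a known tool for simulating diffusion bridges [10, 21], and it is known that the logarithm of an importance weight determines the required sample size [6]. The new estimate, Lemma 3.2, bounds this logarithm by $\kappa$ times a logarithmic factor, with no factor of $d$. For the converse we use the idea of Ben-David, Chor, Goldreich and Luby [3] that pseudorandomness separates sampling a distribution from evaluating it. We show that this separation occurs for self-adjoint elliptic operators very close to the Laplacian.

The paper makes three contributions.

- **An upper bound.** The error (1.2) can be made at most $\delta$ with size $(S/\delta)^{C(1+\kappa)}$ (Theorem 3.3). All assumptions concern $A$ and $\Omega$, and none concerns $G$.
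- **A sharp threshold.** If one-way functions exist, polynomial size can fail when either term in (1.3) grows like any positive power of $d$ (Theorem 4.3 and Corollary 4.4). Single solutions of the same equations still have NNs of polynomial size.
- **The role of the norm.** In the weaker $L^2$ operator norm there is no threshold on the cube. If $A$ is an NN, then NNs with many scales achieve accuracy $\delta$ with size polynomial in $S$ and $\log(1/\delta)$ (Theorem 3.5).

Section 2 fixes the setting and proves elliptic estimates with polynomial constants. Section 3 constructs the NNs, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

1. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$.
2. The centered Gaussian density with covariance $\Sigma$ is $\gamma(\cdot\,;\Sigma)$, and $\gamma_s=\gamma(\cdot\,;sI)$.
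3. We write $\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$ and $Gf=\int_\Omega G(\cdot,y)f(y)\,dy$. The function $Gf$ is extended by zero outside $\Omega$.
4. Constants $C$ may change from line to line. In Sections 2 and 3 they depend only on the numbers $\Lambda$ and $r$ in Definition 2.3. They never depend on $d$.

### 2.2. Networks and programs

All NNs are feedforward, and all results hold for either the ReLU or the tanh activation. An NN has *size* at most $W$ if it has at most $W$ neurons, inputs included, and its parameters are bounded by $2^W$.

**Definition 2.1.** A *program of length* $P\ge2$ on a box is a list of at most $P$ functions. Each is a coordinate, a constant, or the result of applying one of
$$+,\quad -,\quad \times,\quad \max,\quad 1/t,\quad \sqrt t,\quad e^t$$
to earlier functions. All functions in the list must be bounded by $2^P$, and the arguments of $1/t$ and $\sqrt t$ must be at least $2^{-P}$. We identify a program with its last function.

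On the unit cube, an NN of size $W$ is a program of length $W^C$. The converse holds up to a small error.

**Lemma 2.2.** *A program of length $P$ is $2^{P^C}$-Lipschitz and is uniformly within $2^{-P}$ of an NN of size $P^C$.*

*Proof.* Each operation is $2^{CP}$-Lipschitz near the arguments it receives. This gives the first claim, and shows that it suffices to perform each operation with accuracy $2^{-CP^2}$.

The division-free Newton iterations for $1/t$ and $t^{-1/2}$ reach this accuracy with $P^C$ additions and multiplications. So does the Taylor series of $e^t$, after $t$ is replaced by $\max(t,-CP^2)$. ReLU NNs with $O(m)$ neurons multiply numbers bounded by $2^m$ with error $2^{-m}$ [24, Proposition 3]. For tanh, finite differences give the identity and the product to this accuracy with $O(1)$ neurons and parameters $2^{O(m)}$, as in [11]. Finally, $\max(t,0)$ is within $h$ of $t(1+\tanh(t/h))/2$. ∎

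### 2.3. The Dirichlet problem

**Definition 2.3.** Fix integers $\Lambda,r\ge1$, and let $S\ge d\ge3$. Problem (1.1) is *$S$-admissible* if the following hold.

1. The set $\Omega$ is open and has an exterior tangent ball of radius $1/S$ at each boundary point.
2. The matrix $A\in C^2([0,1]^d)$ is symmetric and $\Lambda^{-1}I\le A\le\Lambda I$. The first and second partial derivatives of its entries are bounded by $S$.
3. For each $\delta\in(0,1)$, the function $\rho$ and the entries of $A$ are within $\delta$, uniformly on $[0,1]^d$, of NNs of size $(S/\delta)^r$.

Every convex domain satisfies the first condition. The Green's function exists and is nonnegative and symmetric [15]. The supremum in (1.3) is taken over $[0,1]^d$, and always $\kappa\le S^C$.

As in [16, 23], we regularize the point source by a Gaussian.

**Proposition 2.4.** *If $|f|\le1$ and $f=0$ outside $\Omega$, then*
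$$\|Gf-G(\gamma_\sigma*f)\|_\infty\le\Lambda(d+1)\sqrt{d\sigma}.$$

*Proof.* Let $\xi$ be a standard Gaussian vector. Then $f-\gamma_\sigma*f=\nabla\cdot F$, where
$$F(x)=\mathbb E\int_0^1\sqrt\sigma\,\xi\,f(x-t\sqrt\sigma\xi)\,dt,\qquad |F|\le\sqrt{d\sigma}.$$
We use Stampacchia's truncation. Put $v=G(\nabla\cdot F)$, $K=\Lambda\sqrt{d\sigma}$, $\mu(k)=|\{v>k\}|$ and $J(k)=\int(v-k)_+$ for $k\ge0$. Testing with $(v-k)_+$ and applying the Cauchy–Schwarz inequality gives $\int_{v>k}|\nabla v|\le K\mu(k)$.

The Sobolev inequality $\|g\|_{d/(d-1)}\le\|\nabla g\|_1$ now gives $J\le K\mu^{1+1/d}$. Since $J'=-\mu$ and $J(0)\le K$, integration shows that $J$ vanishes at $k=(d+1)K$. The same argument applies to $-v$. ∎

**Proposition 2.5.** *Let $\sigma,\eta\in(0,1)$. Let $|g|\le1$, let $g$ be $\sigma^{-1/2}$-Lipschitz, and put $u=Gg$. Then*
$$|u|\le\Lambda/8,\qquad |u|\le S^C\rho.\tag{2.1}$$
*Put $K=(S/(\sigma\eta))^C$. If $\rho(x)\ge\eta$, then $|\nabla u(x)|+\|D^2u(x)\|_2\le K$, and for all $h\in\mathbb R^d$,*
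$$\big|u(x+h)-u(x)-h\cdot\nabla u(x)-\tfrac12h^\top D^2u(x)h\big|\le K|h|^{5/2}.\tag{2.2}$$

*Proof.* Talenti's comparison theorem [22] gives $|u|\le\Lambda R^2/(2d)$, where $R$ is the radius of a ball of volume $|\Omega|$. Since $R\le\sqrt d/2$, the first bound follows.

Let $z$ be the center of an exterior tangent ball, and put $\varrho(x)=|x-z|-1/S$. For $\mu=S^C$, the function $\psi=1-e^{-\mu\varrho}$ satisfies $-\nabla\cdot(A\nabla\psi)\ge1$ on $\Omega\cap\{\varrho<1/\mu\}$. The maximum principle and the first bound give $|u|\le\Lambda\psi\le\Lambda\mu\varrho$. Choosing the ball at a nearest boundary point proves (2.1).

For the interior estimates, we follow the constants through the Schauder argument. Write $[\,\cdot\,]$ for the Hölder seminorm of order $1/2$. For compactly supported $v$ and a unit vector $e$,
$$\partial_e^2v=-\tfrac12\int_0^\infty\partial_e^2\gamma_t*\Delta v\,dt.$$
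The integrand is bounded by $Cd^{1/4}t^{-3/4}[\Delta v]$, and its gradient by $Cd^{1/4}t^{-5/4}[\Delta v]$. To compare two points $x,x'$, split the integral at $t=|x-x'|^2$. This yields
$$[D^2v]\le Cd^{1/4}[\Delta v].\tag{2.3}$$
By a linear change of variables, the same bound holds for the operator with coefficients frozen at one point.

Let $\theta\le1/10$, $r_x=\theta\rho(x)$, and
$$M=\sup_{x\in\Omega} r_x^{5/2}[D^2u]_{B(x,r_x)}.$$
This number is finite by the classical interior estimate [12, Theorem 6.2]. Rescale $B(x,r_x)$ to $B_1$, and call the rescaled solution $\tilde u$. Applying the frozen form of (2.3) to $\tilde u$ times a radial cutoff gives
$$[D^2\tilde u]_{B_1}\le(S/\sigma)^C\big(\theta[D^2\tilde u]_{B_2}+\|\tilde u\|_{C^2(B_2)}+1\big).$$
Interpolation along lines gives $\|\tilde u\|_{C^2(B_2)}\le\theta[D^2\tilde u]_{B_3}+C\theta^{-4}$. Cutting a segment into boundedly many pieces gives $[D^2\tilde u]_{B_3}\le CM$. Hence
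$$M\le(S/\sigma)^C(\theta M+\theta^{-4}).$$
Choose $\theta$ to be a sufficiently large fixed power of $\sigma/S$. Then $M\le(S/\sigma)^C$. This proves the derivative bounds, and (2.2) for $|h|\le r_x$. For larger $h$, (2.2) follows from these bounds and (2.1) after increasing $C$. ∎

## 3. Multiscale Neural Networks

In Sections 3.1–3.3 we fix an $S$-admissible problem and $\delta\in(0,1/2)$, and put $L=S/\delta$.

### 3.1. A Markov chain representation

With $B=A/a$ and $b=(\nabla\cdot A)/(2a)$, equation (1.1) becomes
$$\tfrac12\operatorname{tr}(BD^2u)+b\cdot\nabla u=-\frac f{2a}.$$
Let $\sigma,\eta,\tau$ be negative powers of two, with $\tau$ much smaller than the other two.

Admissibility provides programs $\hat a,\hat B,\hat b,\hat\rho$ of length $(S/\tau)^C$ within $\tau$ of $a,B,b,\rho$. For $\hat B$, which we take symmetric, the error is measured in the Frobenius norm. For $\hat b$ we use difference quotients. We extend these functions to $\mathbb R^d$ by projecting onto the cube. Everywhere,
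$$\frac1{4\Lambda}\le\frac1{2\hat a}\le\Lambda,\qquad C^{-1}I\le\hat B\le CI,\qquad \|\hat B-I\|_F^2+|\hat b|^2\le C(1+\kappa).\tag{3.1}$$

Let $X_0=x$. Given the past, let $X_{n+1}$ be Gaussian with mean $X_n+\tau\hat b(X_n)$ and covariance $\tau\hat B(X_n)$. The boundary condition enters through
$$\chi=\min\{1,(\hat\rho/\eta-3)_+\},\qquad \Pi_n=\prod_{i=0}^n\chi(X_i),\qquad \Pi_{-1}=1.$$
Thus $\rho>2\eta$ where $\chi>0$, and $\rho<5\eta$ where $\chi<1$. For an integer $T$, define
$$\widetilde G(x,y)=\sum_{0\le N<T/\tau}\tau\,\mathbb E\Big[\frac{\Pi_N}{2\hat a(X_N)}\,\gamma_\sigma(y-X_N)\Big].\tag{3.2}$$

**Proposition 3.1.** *One can choose $\sigma,\eta\ge L^{-C}$ and $T\le C\log L$ so that $\|G-\widetilde G\|_*\le\delta/4$ for every $\tau\le L^{-C'}$. Here $C'$ depends only on $\Lambda$ and $r$.*

*Proof.* Let $g$ and $u$ be as in Proposition 2.5. If $\chi(x)>0$, then (2.2) and the equation give
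$$\mathbb E\,u(X_1)-u(x)=-\frac{\tau g(x)}{2\hat a(x)}+O(K\tau^{5/4}),$$
after increasing the exponent in $K$.

Next, $\Pi_{n-1}-\Pi_n$ is nonzero only when $\rho(X_n)<5\eta$. These differences are nonnegative and sum to at most one. Telescoping $\mathbb E[\Pi_{n-1}u(X_n)]$ and using (2.1), we obtain for all $x\in\mathbb R^d$
$$u(x)=\sum_{n<N}\tau\,\mathbb E\Big[\frac{\Pi_n\,g(X_n)}{2\hat a(X_n)}\Big]+\mathbb E[\Pi_{N-1}u(X_N)]+O\big(S^C\eta+NK\tau^{5/4}\big).\tag{3.3}$$

First take $g=1$, so that $u\ge0$, and let $N\tau=10\Lambda^2$. For small $\eta$ and $\tau$ the last term is at most one. Therefore
$$\frac{10\Lambda^2}{4\Lambda}\,\mathbb E\,\Pi_{N-1}\le\frac\Lambda8+1,$$
and $\mathbb E\,\Pi_{N-1}\le1/2$ for every starting point. The Markov property gives $\mathbb E\,\Pi_{jN-1}\le2^{-j}$. Hence for some $T\le C\log L$, the middle term of (3.3) with $N=T/\tau$ is at most $\delta/12$, for every $g$.

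Now let $|f|\le1$ with $f=0$ outside $\Omega$, and take $g=\gamma_\sigma*f$. The sum in (3.3) is then $\int_\Omega\widetilde G(x,y)f(y)\,dy$. Choose $\sigma$ so that Proposition 2.4 gives an error of at most $\delta/12$. Then choose $\eta$, and finally $\tau$, so that the last term of (3.3) is at most $\delta/12$. Taking the supremum over $f$ finishes the proof. ∎

From now on $\sigma,\eta,T$ are fixed, and $\tau$ is comparable to a sufficiently large fixed power of $1/L$.

### 3.2. Guiding the chain to the source

The integrand in (3.2) can be of order $(2\pi\sigma)^{-d/2}$, so direct sampling is too expensive. We change the measure instead. Fix $x$ and $N<T/\tau$, and put
$$s_n=\sigma+(N-n)\tau,\qquad E_n=\hat B(X_n)-I,\qquad b_n=\hat b(X_n).$$
Let $\mathbb P$ be the joint law of $(X_1,\dots,X_N,Y)$, where $Y-X_N$ is an independent Gaussian vector with density $\gamma_\sigma$.

For $y\in\mathbb R^d$, let $\mathbb Q_{x,y}$ be the law of the *guided chain*. Its transition density is the original one multiplied by $\gamma_{s_{n+1}}(y-X_{n+1})$ and normalized. With $m_n=X_n+\tau b_n$, this transition is Gaussian, with covariance and mean
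$$\Sigma_n=\big((\tau\hat B(X_n))^{-1}+s_{n+1}^{-1}I\big)^{-1},\qquad m_n+s_{n+1}^{-1}\Sigma_n(y-m_n).\tag{3.4}$$
The normalizing constant is $\gamma(y-m_n;s_nI+\tau E_n)$. Multiplying the transition densities gives the exact identity
$$\mathbb P(dX,dy)=w\;\gamma_{s_0}(y-x)\,\mathbb Q_{x,y}(dX)\,dy,\tag{3.5}$$
where
$$w=\prod_{n<N}\frac{\gamma(y-X_n-\tau b_n;\,s_nI+\tau E_n)}{\gamma_{s_n}(y-X_n)}.$$

For an $L^1$ estimate it is enough to control $w$ under $\mathbb P$. Under this law, $\log w$ has a martingale structure.

**Lemma 3.2.** *There is $M=L^{C(1+\kappa)}$ such that $\mathbb P(w>M)\le\delta/(4\Lambda T)$ for all $x$ and $N$.*

*Proof.* Put $k=1+\kappa$ and $\beta=\delta/(20\Lambda T)$. Continue the chain for $\sigma/\tau$ further steps, setting $E_n=0$ and $b_n=0$ for $n\ge N$. With $N'=N+\sigma/\tau$, we may then take $Y=X_{N'}$, and $s_n=(N'-n)\tau$. All sums below run over indices less than $N'$. Write
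$$\Delta_j=X_{j+1}-X_j=\tau b_j+\zeta_j .$$
Given the past, $\zeta_j$ is centered Gaussian with covariance $\tau(I+E_j)$. We call a quantity with index $j$ *predictable* if it is determined by $X_0,\dots,X_j$.

Write $F\simeq F'$ if $\mathbb E|F-F'|\le\tau^{1/2}L^C$, with an exponent independent of the choice of $\tau$. For our small $\tau$, this implies $|F-F'|\le1$ with probability at least $1-\beta$.

We use two facts. If $M_j$ are predictable matrices of norm at most $L^C$, orthogonality of martingale differences gives
$$\sum_j\Delta_j^\top M_j\Delta_j\simeq\sum_j\zeta_j^\top M_j\zeta_j\simeq\sum_j\tau\operatorname{tr}\big(M_j(I+E_j)\big).\tag{3.6}$$
If $v_j$ are predictable vectors and $\lambda>0$, the Gaussian exponential martingale gives, with probability at least $1-\beta$,
$$\sum_jv_j\cdot\zeta_j\le C\lambda\sum_j\tau|v_j|^2+\lambda^{-1}\log(1/\beta).\tag{3.7}$$

*Step 1: expansion of the weight.* Let $D_n=Y-X_n$. Expand the logarithm of each factor of $w$ to first order in $\tau$, keeping $s_n$ and $D_n$ fixed. The remainder is at most $\tau^2L^C(1+|D_n|^2)$. Hence
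$$\log w\simeq\sum_n\tau\Big(\frac{D_n^\top E_nD_n-s_n\operatorname{tr}E_n}{2s_n^2}+\frac{b_n\cdot D_n}{s_n}\Big).$$
The vectors $D_n$ depend on the future. To remove this dependence, substitute $D_n=\sum_{j\ge n}\Delta_j$ and $s_n=\sum_{j\ge n}\tau$ in the numerators, and exchange the sums. The result is
$$\log w\simeq\frac12\sum_j\big(\Delta_j^\top H_j\Delta_j-\tau\operatorname{tr}H_j\big)+\sum_j(U_j+V_j)\cdot\Delta_j,\tag{3.8}$$
with the predictable quantities
$$H_j=\sum_{n\le j}\frac{\tau E_n}{s_n^2},\qquad U_j=\sum_{i<j}H_i\zeta_i,\qquad V_j=\sum_{i<j}\tau H_ib_i+\sum_{n\le j}\frac{\tau b_n}{s_n}.$$

Let $\bar s_j=\max(s_j,\sigma)$. By (3.1),
$$\|H_j\|_F\le\frac{C\sqrt k}{\bar s_j},\qquad \|H_j\|_2\le\frac C{\bar s_j},\qquad |V_j|\le C\sqrt k\Big(1+\log\frac{s_0}{s_j}\Big).\tag{3.9}$$
Since $s_0\le C\log L$, we also have
$$\sum_j\frac\tau{\bar s_j}\le C\log L,\qquad \sum_j\tau\big(|V_j|^2+|b_j|^2\big)\le Cks_0\le Ck\log L.\tag{3.10}$$
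By (3.6), the first term on the right of (3.8) is $\simeq\frac12\sum_j\tau\operatorname{tr}(H_jE_j)$. This is at most $Ck\log L$, by (3.9) and (3.10).

*Step 2: the energy of $U$.* Put $Q=\sum_j\tau|U_j|^2$. Since $H_j$ is symmetric,
$$s_{j+1}|U_{j+1}|^2-s_j|U_j|^2=-\tau|U_j|^2+2s_{j+1}(H_jU_j)\cdot\zeta_j+s_{j+1}|H_j\zeta_j|^2 .$$
The left side sums to zero, because $U_0=0$ and $s_{N'}=0$. Thus
$$Q=\sum_j2s_{j+1}(H_jU_j)\cdot\zeta_j+\sum_js_{j+1}|H_j\zeta_j|^2 .$$
By (3.6), (3.9) and (3.10), the last sum is at most $Ck\log L$ with probability at least $1-\beta$. Moreover, $|2s_{j+1}H_jU_j|\le C|U_j|$. So (3.7), with a small constant $\lambda$, bounds the first sum by $Q/2+C\log(1/\beta)$. Therefore $Q\le Ck\log L$ with probability at least $1-2\beta$.

*Step 3: conclusion.* Apply (3.7) with $v_j=U_j+V_j$ and $\lambda=1$. It bounds the last term of (3.8) by
$$CQ+C\sum_j\tau\big(|V_j|^2+|b_j|^2\big)+\log(1/\beta)\le Ck\log L.$$
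We have excluded five events, each of probability at most $\beta$. Outside them, $\log w\le Ck\log L$. ∎

### 3.3. Approximation property

**Theorem 3.3.** *For every $S$-admissible problem and every $\delta\in(0,1/2)$, there is an NN $\phi$ of size at most*
$$(S/\delta)^{C(1+\kappa)}$$
*such that $\|G-\phi\|_*\le\delta$. Equivalently, $\|u-u_\phi\|_\infty\le\delta\|f\|_\infty$ for every bounded measurable $f$. The constant $C$ depends only on $\Lambda$ and $r$.*

*Proof.* Generate the guided chain (3.4) from a standard Gaussian vector $\xi\in\mathbb R^{dN}$, using Cholesky factors. Along this chain define
$$\Phi_N(x,y,\xi)=\frac{\Pi_N}{2\hat a(X_N)}\min(w,M)\in[0,\Lambda M],$$
and set
$$G_M(x,y)=\sum_{N<T/\tau}\tau\,\gamma_{\sigma+N\tau}(x-y)\,\mathbb E_\xi\Phi_N(x,y,\xi).$$
By (3.2), (3.5) and Lemma 3.2,
$$\|\widetilde G-G_M\|_*\le\Lambda T\sup_{x,N}\mathbb P(w>M)\le\delta/4 .$$

Since $\log M\le L^C$, conditioning on $\|\xi\|_\infty\le L^C$ changes each expectation by at most $\delta/(8T)$, for a suitable exponent. For such $\xi$ and for $x,y\in[0,1]^d$, the guided chain stays in a ball of radius $L^C$. Indeed, $0\le s_{n+1}^{-1}\Sigma_n\le I$, so guiding does not increase the distance from the mean to $y$.

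All matrices that are inverted or factored have eigenvalues between $L^{-C}$ and $L^C$. Hence $\Phi_N$ is a program of length $L^C$, and it is $2^{L^C}$-Lipschitz by Lemma 2.2.

Apply Hoeffding's inequality on a sufficiently fine net of $[0,1]^{2d}$ with $\exp(L^C)$ points. It yields $m\le M^2L^C$ samples $\xi^{(i)}$ of the conditioned vector for which
$$\psi_N(x,y)=\frac1m\sum_{i=1}^m\Phi_N(x,y,\xi^{(i)})$$
is uniformly within $\delta/(4T)$ of $\mathbb E_\xi\Phi_N$.

With these $\psi_N$, the function (1.4) is within $\delta/4$ of $G_M$ in $\|\cdot\|_*$. It is a program of length $L^{C(1+\kappa)}$. Lemma 2.2 turns it into an NN with a further error of at most $\delta/4$, since $|\Omega|\le1$. Proposition 3.1 completes the proof. ∎

**Remark 3.4.**

1. The quantity $\kappa$ is bounded for the Laplacian on any admissible domain, and for $A=a(x)I$ with $|\nabla a|$ bounded. It stays bounded if one adds a block of fixed order whose entries have bounded derivatives. These entries may depend on all $d$ variables.
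2. The quadrature also avoids the curse of dimensionality. Since $0\le\psi_N\le\Lambda M$, the integral of (1.4) against a bounded $f$ can be estimated from $L^{C(1+\kappa)}$ Gaussian samples.
3. Single solutions need no bound on $\kappa$. Let $f$ be an $S$-Lipschitz NN of size $S$ with $|f|\le1$. Then (3.3) with $g=f$ approximates $u$ by the expectation of a program bounded by $\Lambda T$. The sampling argument above gives an NN of size $(S/\delta)^C$ uniformly within $\delta$ of $u$, in line with [4, 13, 14].

### 3.4. Approximation in the $L^2$ operator norm

A kernel can be small as an operator on $L^2$ because it oscillates. The next construction exploits this by letting fine scales perform integrations, as in reiterated homogenization [1]. Its NNs need not be close to $G$ as functions, and it gives no efficient quadrature.

**Theorem 3.5.** *Let $\Omega=(0,1)^d$. Let $A$ be symmetric with $\Lambda^{-1}I\le A\le\Lambda I$, and let its entries be NNs of size $S$. For $\delta\in(0,1/2)$ there is an NN $\phi$ of size $(S\log(1/\delta))^C$ such that*
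$$\|u-u_\phi\|_{L^2}\le\delta\|f\|_{L^2}\qquad\text{for all }f\in L^2(\Omega).$$

*Proof. Step 1: an integral representation.* Let $\mathcal L_0=-\Delta$ with Dirichlet conditions. Put $K=I-A/\Lambda$ and $\mathcal D=-\nabla\cdot(K\nabla)$. Give $H_0^1$ the norm $\|\nabla v\|_{L^2}$. The solution operator is
$$\Lambda^{-1}\sum_{j\ge0}\mathcal L_0^{-1}(\mathcal D\mathcal L_0^{-1})^j,\qquad \|\mathcal D\mathcal L_0^{-1}\|_{H^{-1}\to H^{-1}}\le1-\Lambda^{-2}.$$
Stopping at $J=\lceil C\log(1/\delta)\rceil$ costs at most $\delta/8$.

Replace $\mathcal L_0^{-1}$ by $\mathcal R=\int_{e^{-T}}^Te^{-t\mathcal L_0}dt$, with a new parameter $T\ge1$. The spectral theorem gives
$$\|\mathcal R\|_{H^{-1}\to H_0^1}\le1,\qquad \|\mathcal L_0^{-1}-\mathcal R\|_{L^2\to H_0^1}\le2e^{-T/2}.$$
Also $\|\mathcal D\mathcal L_0^{-1}\|_{L^2\to L^2}\le2^{S^C}$. This holds because $K$ is $2^{S^C}$-Lipschitz and, by sine series, $\int\|D^2v\|_F^2=\int|\Delta v|^2$ on the domain of $\mathcal L_0$. Replacing the factors one at a time from the left therefore costs at most $CJ^22^{JS^C}e^{-T/2}$. This is at most $\delta/8$ for $T=(SJ)^C$.

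Let $p_t$ be the Dirichlet heat kernel of the cube. The kernel of $\mathcal R$ is $\int_{e^{-T}}^Tp_t\,dt$. For $j\ge1$, the kernel of $\mathcal R(\mathcal D\mathcal R)^j$ is the integral, over $t_i\in[e^{-T},T]$ and $z_i\in\Omega$, of
$$\nabla_{z_1}p_{t_0}(x,z_1)^\top K(z_1)\,\nabla_{z_1}\nabla_{z_2}^\top p_{t_1}(z_1,z_2)\cdots K(z_j)\,\nabla_{z_j}p_{t_j}(z_j,y).$$
Each $p_t$ is a product of $d$ one-dimensional image series, which we truncate after $(SJ)^C$ terms. After rescaling the time variables, we obtain a program $\Phi$ of length $P=(SJ)^C$ such that
$$\bar\Phi(x,y)=\int_{[0,1]^q}\Phi(x,y,\omega)\,d\omega,\qquad q\le P,$$
is within $\delta/2$ of $G$ in operator norm.

*Step 2: replacing integrals by scales.* Let $\vartheta(t)=2\operatorname{dist}(t,\mathbb Z)$. On $[0,1]$, the function $\vartheta(2^jt)$ is a composition of $j+1$ tent maps. For powers of two $m$ and $\lambda$, put
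$$\Psi(x,y,t)=\Phi\big(x,y,\vartheta(mt),\dots,\vartheta(m^qt)\big),\qquad \phi_0(x,y)=\Psi(x,y,\lambda x_1y_1).$$
If $t$ is uniform on $[0,1]$, its digits in base $m$ are independent. So the numbers $\vartheta(m^jt)$ can be coupled, within $2/m$, to independent uniform variables. For $\log m\le P^C$ large enough, $\int_0^1\Psi\,dt$ is thus uniformly within $\delta/8$ of $\bar\Phi$.

The function $\Psi_0=\Psi-\int_0^1\Psi\,dt$ has a Lipschitz constant $\Gamma\le2^{P^C}$. Freeze its first two arguments on cubes of side $h\ge2^{-P^C}$, with uniform error at most $\delta/8$. On each pair of cubes, expand in a Fourier series in $t$. There is no constant term, and the $k$-th coefficient is at most $\Gamma/|k|$.

By Plancherel's theorem, the kernel $e^{2\pi ik\lambda x_1y_1}$ has operator norm at most $|k\lambda|^{-1/2}$. The frozen kernel therefore has norm at most $Ch^{-2d}\Gamma\lambda^{-1/2}$. This is at most $\delta/8$ for some $\lambda\le2^{P^C}$. Finally, $\phi_0$ is a program of length $P^C$, and Lemma 2.2 applies. ∎

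For any admissible problem on the cube, we may first replace $A$ by an NN approximation. The energy estimate then gives size $(S/\delta)^C$ in this norm, whatever the value of $\kappa$.

## 4. Lower Bounds

We return to the error (1.2), which measures how well $G$ itself is approximated. The lower bound covers NNs of every depth and rests on a standard hypothesis.

**Assumption 4.1.** There are maps $g_n:\{0,1\}^n\to\{0,1\}^{3n}$, computed by Boolean circuits of polynomial size, and a function $\mathcal S(n)$ growing faster than every polynomial, with the following property. For large $n$, the acceptance probabilities of any circuit with at most $\mathcal S(n)$ gates on a uniform string and on $g_n(s)$, with $s$ uniform, differ by at most $1/n$.

By Håstad, Impagliazzo, Levin and Luby [17], this holds if there are one-way functions secure against circuits of polynomial size. In this section, constants may depend on the family $(g_n)$.

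### 4.1. Model problems

Translate the cube to $\Omega=(-\frac12,\frac12)^d$. Let $d$ be large, let $\log^2d\le n\le d^{1/31}$, and write $g=g_n$. Split the coordinates as
$$x=(v,z,w_0,w_1,\dots,w_{3n}),\qquad v\in\mathbb R^p,\quad p=n^{30},\quad z\in\mathbb R^n,$$
where each block $w_j$ has dimension $r_j\ge d/(8n)$.

Along the diffusion started at the origin, $|v|^2/p$ serves as a clock. During a short time window, the signs of $z$ form a seed $s$, and the coefficients write $g(s)$ into the blocks $w_j$. Afterwards $z$ forgets the seed, while the blocks retain the output.

To make this precise, set
$$t_0=n^{-4},\quad \Delta=n^{-10},\quad t_1=n^{-1},\quad \epsilon=n^2d^{-1/2},\quad \theta=\epsilon/\Delta=n^{12}d^{-1/2}.$$
By rescaling fixed piecewise polynomial $C^3$ functions, choose $\psi$ and $\beta$ as follows.

- The function $\psi\ge0$ is supported in $[t_0+\Delta,t_0+2\Delta]$, with $\int\psi=\Delta$ and $|\psi^{(i)}|\le C\Delta^{-i}$.
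- The function $\beta$ has values in $[0,1]$, vanishes for $|t|\le n^{-4}$, and equals one for $|t|\ge2n^{-4}$.

For $c\in\{0,1\}^{3n}$, let $e(c)\in\mathbb R^d$ have all entries equal to $c_j$ on the block $w_j$, $j\ge1$, and zero elsewhere. Let $s(z)\in\{0,1\}^n$ be the sign pattern of $z$. Regarding $v$ as a vector in $\mathbb R^d$, define
$$F(x)=\theta\,\psi(|v|^2/p)\prod_{i=1}^n\beta(z_i)\;e\big(g(s(z))\big),$$
$$A_1=I+\operatorname{diag}F,\qquad A_2=I+\frac2p\big(Fv^\top+vF^\top\big).$$

The field $F$ depends only on $(v,z)$ and points in the $w$-directions. Also $|F|\le Cn^{12}$, and $|v|\le\sqrt p$ on its support. It follows that
$$\nabla\cdot A_1=0,\qquad \|A_1-I\|_2\le Cn^{12}d^{-1/2},\tag{4.1}$$
$$\|A_2-I\|_F\le Cn^{-3},\qquad \tfrac12\nabla\cdot A_2=F+\tfrac1p(v\cdot\nabla)F=F+O(n^{-8}).\tag{4.2}$$
In both cases $\kappa\le Cn^{24}$. For $A_1$ only the first term of (1.3) is large, and for $A_2$ only the second.

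Both problems are $d^C$-admissible with $\Lambda=2$ and $r=1$. The derivative bounds hold because $s(z)$ is locally constant on the support of $F$. To write $F$ as a program, feed $\min\{1,(n^4z_i)_+\}$ into the circuit for $g$, and replace each NAND gate by $1-ab$. The output is correct wherever $\prod_i\beta(z_i)\ne0$. The distance to the boundary of the cube is also a program, so Lemma 2.2 applies.

### 4.2. The Green's function at a fixed pole

Let $q_t$ be the transition density of Brownian motion killed outside $(-\frac12,\frac12)$. Define
$$k_{c,t}(y)=\prod_{i=1}^dq_{t+\epsilon e_i(c)}(0,y_i)\quad\text{for }A_1,\qquad k_{c,t}(y)=\prod_{i=1}^dq_t(\epsilon e_i(c),y_i)\quad\text{for }A_2.$$
Then $k_{c,t}\le\nu_{c,t}$, where $\nu_{c,t}$ is the Gaussian density obtained by omitting the killing:
$$\nu_{c,t}=\gamma\big(\cdot\,;tI+\epsilon\operatorname{diag}e(c)\big)\quad\text{or}\quad \nu_{c,t}=\gamma_t\big(\cdot-\epsilon e(c)\big),$$
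respectively. With $h=1/(dn^2)$, put
$$\mu_c=h\sum_{t\in h\mathbb Z\cap[t_1,1)}k_{c,t},\qquad \bar\mu=2^{-n}\sum_{s\in\{0,1\}^n}\mu_{g(s)}.$$
These densities have mass at most one. We identify them with the corresponding measures.

**Lemma 4.2.** *For either model problem,*
$$\|2G(0,\cdot)-\bar\mu\|_{L^1}\le \frac Cn,\qquad \|G(0,\cdot)\|_{L^1}\ge\frac1{C\log d}.$$
*Moreover, there is a measurable map $D:\Omega\to\{0,1\}^{3n}$ with $\mu_c(D\ne c)\le C/n$ for every $c$.*

*Proof.* Let $X_t=(v_t,z_t,w_t)$ be the diffusion on $\mathbb R^d$ with generator $\frac12\nabla\cdot(A\nabla)$ and $X_0=0$. Let $p_t$ be its density when killed on leaving $\Omega$. Then $2G(0,\cdot)=\int_0^\infty p_t\,dt$ [18, Section 5.7].

The pair $(v_t,z_t)$ is a standard Brownian motion. With an independent Brownian motion $B_t$ and $K=2Fv^\top/p$, we can write
$$dw=(I+\operatorname{diag}F)^{1/2}dB\qquad\text{for }A_1,$$
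$$dw=\tfrac12(\nabla\cdot A_2)\,dt+K\,dv+(I-KK^\top)^{1/2}dB\qquad\text{for }A_2,$$
where vectors and matrices are restricted to the relevant blocks. In both cases $w$ is Gaussian conditionally on the path of $(v,z)$.

*Step 1: writing the output.* Let $\mathcal E$ be the event that
$$\sup_{t\le1}\Big|\frac{|v_t|^2}p-t\Big|\le n^{-14},\qquad \min_i|z_{t_0,i}|\ge3n^{-4},\qquad \sup_{t_0\le t\le t_0+3\Delta}\|z_t-z_{t_0}\|_\infty\le n^{-4}.$$
By Doob's inequality, the first and third conditions fail with probabilities at most $2n^{28}/p$ and $3n^9\Delta$. The second fails with probability at most $Cn^{-3}/\sqrt{t_0}$. Thus $\mathbb P(\mathcal E^c)\le C/n$.

Put $c=g(s(z_{t_0}))$. On $\mathcal E$ and for $t\le1$, we have $F(X_t)=\theta\psi(|v_t|^2/p)e(c)$, and this vanishes outside $[t_0,t_0+3\Delta]$. Since $|\psi'|\le C/\Delta$,
$$\Big|\int_0^{t_1}F(X_t)\,dt-\epsilon e(c)\Big|\le C\theta\sqrt d\,n^{-14}=Cn^{-2}.\tag{4.3}$$

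For covariances $\Sigma,\Sigma'\ge t_1I/2$, Pinsker's inequality gives
$$\|\gamma(\cdot-m;\Sigma)-\gamma(\cdot-m';\Sigma')\|_{L^1}\le C\big(t_1^{-1/2}|m-m'|+t_1^{-1}\|\Sigma-\Sigma'\|_F\big).\tag{4.4}$$
By (4.3) and (4.4), we may replace the conditional law of $w_{t_1}$ by the $w$-marginal of $\nu_{c,t_1}$, at an expected $L^1$ cost of $C/n$. For $A_2$ we also use (4.2), which gives
$$\mathbb E\Big|\int_0^{t_1}K\,dv\Big|^2\le Cn^{-6}t_1,\qquad \Big\|\int_0^{t_1}KK^\top dt\Big\|_F\le Cn^{-6}t_1.$$

*Step 2: forgetting the seed.* By (4.4), the conditional law of $z_{t_1}$ given $z_{t_0}$ is at expected $L^1$ distance at most $C\sqrt{nt_0/t_1}=C/n$ from its unconditional law. The seed $s(z_{t_0})$ is uniform, and $v$ is independent of $z$. Hence the law of $X_{t_1}$ is within $C/n$ of $2^{-n}\sum_s\nu_{g(s),t_1}$.

*Step 3: the boundary.* The probability of leaving $\Omega$ before time $t_1$ is at most $Cde^{-n/C}\le C/n$. The same bound holds for $\|\nu_{c,t_1}-k_{c,t_1}\|_{L^1}$. On $\mathcal E$, the increments of $X$ during $[t_1,1]$ are those of the Brownian motion $(v,z,B)$. Since $k_{c,t}$ evolves by the killed Brownian semigroup,
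$$\Big\|p_t-2^{-n}\sum_sk_{g(s),t}\Big\|_{L^1}\le\frac Cn,\qquad t_1\le t\le1.$$
Times $t<t_1$ contribute at most $1/n$ to the mass of $2G(0,\cdot)$. Times $t>1$ contribute at most $\int_1^\infty e^{-pt}dt$, because all $p$ clock coordinates must survive. The image series gives $\|\partial_tk_{c,t}\|_{L^1}\le Cd/t_1$, so replacing the time integral by a sum with step $h$ costs $C/n$. This proves the first claim.

The second claim follows from the first, because $n\ge\log^2d$ and $\|k_{c,t}\|_{L^1}\ge1/2$ for $t\le1/(C\log d)$.

*Step 4: decoding.* For $A_1$, put $D_j=1$ exactly when $|w_j|^2/r_j-|w_0|^2/r_0>\epsilon/2$. For $A_2$, put $D_j=1$ exactly when the mean of the entries of $w_j$ exceeds $\epsilon/2$. For $t\le1$, Chebyshev's inequality and a union bound give
$$\nu_{c,t}(D\ne c)\le Cn\cdot\frac n{d\epsilon^2}=Cn^{-2}.$$
Since $k_{c,t}\le\nu_{c,t}$, the last claim follows. ∎

### 4.3. Necessary network size

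**Theorem 4.3.** *Suppose Assumption 4.1 holds, $d$ is large, and $\log^2d\le n\le d^{1/31}$. Let $G$ be the Green's function of $A_1$ or $A_2$. If an NN $\phi$ of size $W$ satisfies*
$$\int_\Omega|G(0,y)-\phi(y)|\,dy\le0.99\int_\Omega G(0,y)\,dy,\tag{4.5}$$
*then $(dW)^C\ge\mathcal S(n)$.*

*Proof.* By (4.5) and (2.1), $\|\phi\|_{L^1}\le1$. Consider the following randomized test on an input $c\in\{0,1\}^{3n}$.

1. Draw $y$ from $\mu_c$. With the remaining probability $1-\|\mu_c\|_{L^1}$, reject.
2. Accept if $\phi(y)\ge2^{-2n}(\mu_c(y)+1)$. Reject if $\phi(y)<2^{-2n}\mu_c(y)$. Between these thresholds either answer is allowed.

This test has a small circuit. The image series evaluate $q_t$ and its primitive to $m$ binary digits in time polynomial in $m$ and $d$. So we can evaluate $\mu_c$, and we can sample from it by drawing $t$ and inverting $d$ distribution functions by bisection. The functions $\mu_c$ and $\phi$ are $2^{(dW)^C}$-Lipschitz in $y$, and so is $\phi$ in its parameters.

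Rounding to $(dW)^C$ digits therefore gives a randomized circuit with $(dW)^C$ gates that follows the test except with probability $1/n$. Its random bits can be fixed without reducing its distinguishing advantage. Suppose that it has at most $\mathcal S(n)$ gates.

For uniform $c$, Lemma 4.2 bounds the acceptance probability by
$$\frac1n+2^{-3n}\sum_c\Big(\mu_c(D\ne c)+2^{2n}\int_{\{D=c\}}|\phi|\Big)\le\frac Cn+2^{-n}.$$
Here we used that the sets $\{D=c\}$ are disjoint.

Now let
$$H=\{y:\ \bar\mu(y)\ge2^{-n},\ \ \phi(y)\ge2^{1-n}\bar\mu(y)\}.$$
For every seed $s$ we have $\bar\mu\ge2^{-n}\mu_{g(s)}$. Hence the test on input $g(s)$ accepts whenever $y\in H$. For uniform $s$, its acceptance probability is at least $\bar\mu(H)-1/n$. Assumption 4.1 now gives $\bar\mu(H)\le C/n$.

The set $\{\bar\mu<2^{-n}\}$ has $\bar\mu$-measure at most $2^{-n}$, since $|\Omega|=1$. So $\phi<2^{1-n}\bar\mu$ outside a set of $\bar\mu$-measure $C/n$. It follows that $\|\bar\mu-2\phi\|_{L^1}\ge\|\bar\mu\|_{L^1}-C/n$. By Lemma 4.2,
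$$\|G(0,\cdot)-\phi\|_{L^1}\ge\Big(1-\frac{C\log d}n\Big)\|G(0,\cdot)\|_{L^1}.$$
For large $d$ this contradicts (4.5). ∎

Combining Theorems 3.3 and 4.3 locates the threshold.

**Corollary 4.4.** *Fix $\alpha>0$. Consider sequences of problems, indexed by $d$, that are $d^{O(1)}$-admissible with $\Lambda=2$ and satisfy*
$$|\nabla\cdot A|\le1,\qquad \|A-aI\|_2\le d^{-\alpha}.$$

1. *If $\alpha\ge1/2$, every such sequence has NNs of size $(d/\delta)^{O(1)}$ with $\|G-\phi\|_*\le\delta$.*
2. *If $\alpha<1/2$ and Assumption 4.1 holds, some such sequence has no NNs of polynomial size even for $\delta=1/\log^2d$.*

*Proof.* In the first case $\kappa\le2$, and Theorem 3.3 applies. In the second case take $A_1$ with $n=\lfloor d^{(1/2-\alpha)/31}\rfloor$. It satisfies the hypotheses for large $d$, by (4.1). By Lemma 4.2, an error of $1/\log^2d$ implies (4.5) for $\phi(0,\cdot)$. ∎

Using $A_2$ in the same way shows that polynomial size can also fail when $\|A-I\|_F\le1$ and $|\nabla\cdot A|\le d^{\,\alpha}$, for any $\alpha>0$. Under the stronger hypothesis that $\log\mathcal S(n)$ is at least a positive power of $n$, Theorem 4.3 makes the necessary size exponential in a power of $d$. Polynomial size then fails already for $\kappa\le(\log d)^C$.

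## 5. Conclusion

Green's functions of variable-coefficient elliptic problems can be approximated without the curse of dimensionality when the anisotropy, in the Frobenius norm, and the divergence of the coefficients are bounded. If one-way functions exist, neither condition can be relaxed by any power of $d$. In that regime, representing the Green's function is superpolynomially more expensive than representing a single solution with a regular source. A small error in the $L^2$ operator norm does not detect this obstruction.

The upper bounds are unconditional, while the lower bound depends on Assumption 4.1. The results concern the existence of deep NNs. They do not address training, and we have not optimized the exponents. It remains open whether $(S/\delta)^{C(1+\kappa)}$ can be improved to $e^{C\kappa}(S/\delta)^C$ for divergence-free coefficients, and whether polynomial size can be attained when the error includes derivatives of $G$.
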